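# Slow coalescence in anti-monotone coupling-from-the-past

Claude

*Autonomous unpublished manuscript*

**Abstract**

For monotone systems, coupling-from-the-past is fast whenever the Gibbs sampler is. We ask where the anti-monotone algorithm of Häggström and Nelander breaks down while the sampler does not. Consider the random-cluster model on a connected bounded-degree graph in which adjacent edges lie on a common short cycle, such as a box in $\mathbb Z^d$, $d\ge2$. Sufficiently near the spanning tree limit, in particular on the self-dual curve for small $q$, we prove that the running time is exponential in the number of edges. The exponent has the right order, and the bound holds for every bounding chain that describes the random-scan Gibbs sampler edge by edge. For the hard-core model, we find the exact threshold of the algorithm for matchings of large complete graphs. We also show that, for large degrees, it can be exponentially slow strictly inside the tree uniqueness regime.

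**Keywords:** Coupling-from-the-past, bounding chain, random-cluster model, hard-core model, contour argument.

## 1. Introduction

The method of PROPP and WILSON (1996) turns a Markov chain into an exact sampler, provided that one can tell when all its trajectories have merged. For a monotone Gibbs sampler it suffices to follow the top and bottom trajectories, and little is lost in doing so. On $m$ binary locations, the mean time until they meet is at most a universal constant times $\log(m+1)$ times the mixing time.

HÄGGSTRÖM and NELANDER (1998), building on KENDALL (1998), extended the method to anti-monotone systems by letting the upper and lower processes consult each other. These processes are no longer trajectories of the sampler, only bounds on them, and the comparison with the mixing time is lost. This suggests a question. *Does the algorithm have a phase transition of its own, at which the bounds stop closing although the sampler remains fast, and where is it?*

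There are numerical signs of such a transition. Häggström and Nelander simulated the random-cluster model along the self-dual curve of the square lattice and could not get below $q=0.6$ on a $70\times70$ box. They also found it slower than a monotone counterpart, and left the reason open. Related slowdowns for Ising models were observed by CHILDS *et al.* (2001) and PÉRON and BUDZYNSKI (2026), and DING *et al.* (2025) give a lower bound for a class of bounding chains for colourings. For the random-cluster model with $q<1$, the sampler cannot be to blame. At fixed parameters it mixes in $O(m\log m)$ steps on every graph with $m$ edges (CHEN *et al.* 2025), and exact sampling in polynomial time is possible by other means (GÖBEL *et al.* 2024).

Our main result is that the obstruction is real when $q$ is small enough. On a box of side $n$ in $\mathbb Z^d$, $d\ge2$, with $p=\sqrt q/(1+\sqrt q)$, the mean running time is then
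$$(1/q)^{\Theta(n^d)},$$
whereas for the monotone counterpart it is at most $(1/q)^{O(n^{d-1})}$. The lower bound survives any change in how the random single-edge updates are coupled, as long as the bounds are kept edge by edge. The main difficulty is that a change arbitrarily far away can resolve an edge, so that the usual local comparison with a contact process is unavailable. We use instead that the bounds also enclose trajectories which have been altered by hand, and that reversibility forces such trajectories to be almost frozen.

For the hard-core model we can locate a transition exactly. For matchings of the complete graph $K_N$ with activity $a/(N-1)$, it occurs, as $N\to\infty$, at
$$a_*=(1+\log2)\log2=1.1736\ldots$$
For every large even $\Delta$, the same argument gives $\Delta$-regular graphs on which the algorithm is exponentially slow at an activity below $2.35/\Delta$. This is strictly less than the tree uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\sim e/\Delta$. Below $\lambda_c(\Delta)$ the sampler is fast on all graphs of maximum degree $\Delta$ (CHEN, LIU and VIGODA 2021). Hence so is the algorithm on the bipartite ones, by Section 3 of Häggström and Nelander. Finally, we show that the algorithm is fast on all graphs of maximum degree $\Delta$ at activities below $2/(\Delta-1)$.

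The rest of this section fixes the algorithm and the two models. Section 2 treats the random-cluster model and Section 3 the hard-core model. Section 4 lists what remains open.

Let $\pi$ be a probability measure on $\{0,1\}^\Lambda$, where $|\Lambda|=m$. Write $\xi\oplus S$ for the configuration $\xi$ with its values on $S$ flipped. Let $c(w,\xi)$ be the conditional probability of a 1 at $w$, given the values of $\xi$ elsewhere. A *Gibbs update* at $w$ resamples the value there accordingly. The system is *anti-monotone* if $c(w,\xi)$ is decreasing in $\xi$.

The anti-monotone algorithm starts from $\overline X_0\equiv1$ and $\underline X_0\equiv0$. At step $t$ it draws $W_t\in\Lambda$ and $U_t\in[0,1]$ uniformly, and sets
$$\overline X_t(W_t)=\mathbf 1\{U_t\le c(W_t,\underline X_{t-1})\},\qquad \underline X_t(W_t)=\mathbf 1\{U_t\le c(W_t,\overline X_{t-1})\}.$$
Let $T^*$ be the first time at which the two agree. This has the same distribution as the distance into the past that coupling-from-the-past must reach, and we use it as the measure of running time.

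A *box* is the set of configurations lying between two given ones. The boxes $[\underline X_t,\overline X_t]$ form an instance of the following notion, which goes back to HUBER (1998, 2004) and HÄGGSTRÖM and NELANDER (1999).

**Definition 1.1.** *Let $\pi$ be strictly positive. A **bounding chain** is a sequence of locations $W_t$, maps $\phi_t$ and boxes $I_t$, adapted to a filtration $(\mathcal F_t)$, with $I_0=\{0,1\}^\Lambda$, such that*

*(i) $W_t$ is uniform on $\Lambda$ and independent of $\mathcal F_{t-1}$;*

*(ii) for each $\xi$, given $\mathcal F_{t-1}$ and $W_t$, the configuration $\phi_t(\xi)$ is distributed as a Gibbs update of $\xi$ at $W_t$;*

*(iii) $\phi_t(I_{t-1})\subseteq I_t$.*

The coupling in (ii) is arbitrary and may depend on the past. We write $Q_t$ for the set of *unresolved* locations, those at which the members of $I_t$ do not all agree, and $T^*$ for the first time at which $Q_t=\emptyset$. Note that a location can leave $Q_t$ only when it is updated.

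**Example 1.1: The random-cluster model.** Here $\Lambda$ is the edge set $E$ of a graph, and edges are open (1) or closed (0). For $0<p<1$ and $q>0$, the probability $\pi(\xi)$ is proportional to $(p/(1-p))^{|\xi|}q^{k(\xi)}$, where $|\xi|$ counts open edges and $k(\xi)$ counts components. We have $c(e,\xi)=p$ if the ends of $e$ are connected in $\xi$ without using $e$. Otherwise
$$c(e,\xi)=p':=\frac{p}{p+(1-p)q}.$$
The model is anti-monotone for $q<1$. In that case we put
$$\varepsilon=p+(1-p'),$$
which is the probability that an update ignores the configuration. It is small when $q\ll p\ll1$, the regime in which $\pi$ approaches the uniform spanning tree. On the self-dual curve $p=\sqrt q/(1+\sqrt q)$ we have $p'=1-p$ and $\varepsilon=2p$. Interchanging $p$ and $p'$ then gives the monotone model with parameters $(1-p,1/q)$, which we call the *mirror model*.

**Example 1.2: The hard-core model.** Here $\Lambda$ is the vertex set of a graph, and an independent set $\xi$ has probability proportional to $\lambda^{|\xi|}$. We take $c(w,\xi)=\lambda/(1+\lambda)$ if all neighbours of $w$ have value 0, and $c(w,\xi)=0$ otherwise.

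## 2. The random-cluster model

### 2.1. The running time

Call a finite connected simple graph with at least two edges a *$(\Delta,g)$-graph* if its degrees are at most $\Delta$, and any two edges with a common end lie on a cycle of length at most $g$. Boxes in $\mathbb Z^d$, $d\ge2$, with at least two vertices along each side are $(2d,6)$-graphs.

**Theorem 2.1.** *For all $\Delta$ and $g$ there are $\varepsilon_0,c>0$ with the following property. For the random-cluster model with $q<1$ and $\varepsilon\le\varepsilon_0$ on a $(\Delta,g)$-graph with $m$ edges, every bounding chain satisfies*
$$P(T^*\le t)\le t\,\varepsilon^{cm}\qquad\text{for all }t\ge1. \tag{1}$$
*On the other hand, the anti-monotone algorithm satisfies $E\,T^*\le m(1+\log m)\,\varepsilon^{-m}$.*

The upper bound corresponds to waiting until every edge happens to be resolved by chance. Up to the constant in the exponent, no bounding chain does better.

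**Corollary 2.2.** *Let $d\ge2$, let $q>0$ be sufficiently small depending on $d$, and let $p=\sqrt q/(1+\sqrt q)$. On $\{1,\dots,n\}^d$, $n\ge2$, the anti-monotone algorithm has*
$$c\,n^d\log(1/q)\le\log E\,T^*\le C\,n^d\log(1/q),$$
*while the Propp–Wilson algorithm for the mirror model has $\log E\,T^*\le Cn^{d-1}\log(1/q)$. Here $c,C>0$ depend only on $d$. On the ladder $\{1,2\}\times\{1,\dots,n\}$, for fixed small $q$, the first mean is exponential in $n$ and the second is polynomial.*

### 2.2. Three lemmas

We assume from now on that $\varepsilon\le1/4$. Two edges are adjacent if they share an end, and $B(e,r)$ is the ball of radius $r$ around $e$ in the resulting metric on $E$.

Say that $e$ is *settled* in $\xi$ if it has its more likely value. That is, $e$ is closed if its ends are connected without it, and open otherwise. A Gibbs update leaves the updated edge unsettled with probability at most $\varepsilon$.

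The first lemma says that the value of an edge can be prescribed locally at no cost in probability.

**Lemma 2.3.** *For every $\xi$ and $e$ there is a set $S$ with $e\in S\subseteq B(e,g)$ and $\pi(\xi\oplus S)\ge\pi(\xi)$.*

**Proof.** If $e$ is unsettled, take $S=\{e\}$. If $e$ is settled and closed, let $f$ be the first edge of a self-avoiding open path between its ends. If $e$ is settled and open, closing it splits a component in two. Let $K$ be one of the two parts. A cycle of length at most $g$ through $e$ has a second edge $f$ with exactly one end in $K$, and $f$ is closed. In both cases, flipping $S=\{e,f\}$ preserves the number of open edges and the number of components. ■

The second lemma provides a place where uncertainty can spread, whatever the configuration far away.

**Lemma 2.4.** *Let $C$ be a cycle, and let $F$ be the set of edges with an end on $C$. Suppose that $Q\subseteq E$ contains some but not all edges of $C$, and that every edge of $F$ is settled in $\xi$. Then there are $f\in F\cap Q$ and $h\in F\setminus Q$ such that $h$ is unsettled in $\xi\oplus\{f\}$.*

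**Proof.** Contract the open edges outside $F$ and delete the closed ones. This does not affect whether an edge of $F$ is settled. None of these edges touches $C$, so $C$ remains a cycle. Since all edges are now settled, the open edges form a forest, and each closed edge $a$ forms a unique cycle $C_a$ with this forest.

The cycle $C$ is the sum modulo 2 of the $C_a$ over its closed edges $a$. Suppose that each of these $C_a$ is contained in $Q$ or disjoint from it. Then $C\cap Q$ is a sum of cycles, and so has even degrees. This is impossible for a nonempty proper subset of a cycle.

Hence there are $a$ and $b\in C_a$ such that exactly one of them is in $Q$. Opening $a$ unsettles $b$, and closing $b$ unsettles $a$. Let $f$ be the one in $Q$ and $h$ the other. ■

The third lemma is a time-reversal estimate. It says that a stationary trajectory rarely moves, even after interventions that do not lower its probability.

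**Lemma 2.5.** *Condition on the updated edges $W_1,W_2,\dots$ Fix $S_1,\dots,S_n\subseteq E$ and $K\subseteq\{1,\dots,n\}$. Let $Y_0$ have distribution $\pi$, independently of the bounding chain, and put*
$$Z_t=Y_{t-1}\oplus S_t,\qquad Y_t=\phi_t(Z_t).$$
*Consider the event that $\pi(Z_t)\ge\pi(Y_{t-1})$ for all $t\le n$ and $Y_t\ne Z_t$ for all $t\in K$. Its probability is at most $(4\varepsilon)^{|K|/2}$.*

**Proof.** Let $P_t$ be the kernel of the Gibbs update at $W_t$. For a path $y=(y_0,\dots,y_n)$ put $z_t=y_{t-1}\oplus S_t$, and define
$$\mathbb P(y)=\pi(y_0)\prod_tP_t(z_t,y_t),\qquad \mathbb P^*(y)=\pi(y_n)\prod_tP_t(y_t,z_t).$$
The first is the law of $Y$. The second is the law of the same procedure run backwards from $\pi$. By detailed balance,
$$\mathbb P^*(y)=\mathbb P(y)\prod_t\frac{\pi(z_t)}{\pi(y_{t-1})},$$
so $\mathbb P\le\mathbb P^*$ on the event in question.

On this event, for each $t\in K$, the edge $W_t$ is unsettled in exactly one of $y_t$ and $z_t$. Split the event according to the set $K_1$ of those $t\in K$ for which it is unsettled in $y_t$. Each part has $\mathbb P$-probability at most $\varepsilon^{|K_1|}$ and $\mathbb P^*$-probability at most $\varepsilon^{|K|-|K_1|}$. Its $\mathbb P$-probability is therefore at most $\varepsilon^{|K|/2}$. There are $2^{|K|}$ parts. ■

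### 2.3. The block argument

Let the updates take place at the points of an independent Poisson process of rate $m$, and write $I(s)$ and $Q(s)$ for the states at real time $s$. We may assume that the box remains a single point after $T^*$. Let $X$ be the trajectory started from $\pi$ and driven by the maps $\phi_t$. It always lies in the box.

Walking around a spanning tree of the line graph gives a sequence of edges $x_1,\dots,x_N$, with $N\ge m$, in which consecutive edges are adjacent and no edge appears more than $2\Delta$ times. Put
$$B_i=B(x_i,2g+1),\qquad R_i=B(x_i,3g+1),\qquad M=(2\Delta)^{3g+1},\qquad \tau=\lceil\log(1/\varepsilon)\rceil .$$
Then $|R_i|\le M$, and each $R_i$ meets $R_{i'}$ for at most $A=2\Delta M^2$ indices $i'$, counting $i$ itself.

A *site* is a pair $(i,j)$ with $1\le i\le N$ and $j\ge0$. Its *window* is the time interval $[j\tau,(j+1)\tau]$. The site is *alive* if $B(x_i,g)\subseteq Q(j\tau)$, and *dead* otherwise. It is *bad* if it is alive but some site $(i',j+1)$ with $|i'-i|\le1$ is dead.

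**Lemma 2.6.** *There are $\varepsilon_1,\kappa>0$, depending only on $\Delta$ and $g$, such that if $\varepsilon\le\varepsilon_1$, then any $k$ given sites are all bad with probability at most $\varepsilon^{\kappa k}$.*

**Proof.** We call the site $(i,j)$

- *restless* if $X$ changes at an edge of $R_i$ during the window;
- *eroded* if there are $e\in B(x_i,g+1)$ and times $s<s'$ in the window with $B(e,g)\subseteq Q(s)$ and $e\notin Q(s')$;
- *stalled* if it is not restless, and $x_i\in Q(s)$ and $B_i\not\subseteq Q(s)$ throughout the window.

Every bad site is of one of these types. Indeed, suppose that it is alive and of none of them. Since it is not eroded, $x_i$ stays unresolved throughout the window. Since it is neither restless nor stalled, $B_i\subseteq Q(s)$ at some time in the window. Since it is not eroded, all of $B(x_i,g+1)$ is then unresolved at the end of the window, and the site is not bad.

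Call a family of sites *separated* if its members with the same $j$ have disjoint sets $R_i$. Fix a separated family of $l$ sites. For each type we bound the probability that all $l$ sites are of that type. For a site $\sigma=(i,j)$, let $n_\sigma$ be the number of updates in $R_i$ during its window. These are independent Poisson variables with means at most $M\tau$.

*Restless sites.* Condition on the times and edges of all updates. For each site, choose one of its $n_\sigma$ updates at which $X$ is to change, and apply Lemma 2.5 with every $S_t$ empty. Summing over the choices and taking expectations gives the bound $(2M\tau\sqrt\varepsilon)^l$.

*Eroded sites.* Suppose that all $l$ sites are eroded, and pick $e,s,s'$ for each of them. We construct a trajectory $Y$ as in Lemma 2.5, with one intervention for each site.

The intervention takes place just before the first update in $R_i$ after time $s$. This update occurs by time $s'$, and until it occurs $B(e,g)$ remains unresolved. By Lemma 2.3 we can flip a possibly empty subset of $B(e,g)$, without lowering $\pi(Y)$, so that $Y(e)$ differs from the value that all members of $I(s')$ have at $e$.

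Only unresolved edges are flipped, so $Y$ never leaves the box. By time $s'$ it must therefore have changed at $e$. By separation no other intervention touches $e$ in the meantime, so the change is made by an update.

This construction looks into the future, so we take a union bound over its outcomes. Condition on the times and edges of all updates. For each site there are at most $2^Mn_\sigma^2$ choices for the step of the intervention, the set that is flipped, and the step at which $Y$ changes. For each fixed system of choices, Lemma 2.5 gives the bound $(4\varepsilon)^{l/2}$. Since $E\,n_\sigma^2\le2M^2\tau^2$, the probability is at most
$$\big(2^{M+2}M^2\tau^2\sqrt\varepsilon\,\big)^l .$$

*Stalled sites.* Suppose that, just before some step, $x_i\in Q$ and $B_i\not\subseteq Q$. Then $B_i$ contains two adjacent edges of which exactly one is unresolved. Take a cycle of length at most $g$ through both. The corresponding set $F$ of Lemma 2.4 lies in $R_i$. There are two cases.

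- Some $h\in F$ is unsettled in $X$. An update at $h$ then changes $X$ with probability at least $1-\varepsilon$.
- All edges of $F$ are settled in $X$. Lemma 2.4 then gives a resolved edge $h\in F$ that is settled in $X$ but unsettled in $X\oplus\{f\}$, which is another member of the box. Whatever the coupling, an update at $h$ makes $h$ unresolved with probability at least $1-2\varepsilon$.

Thus, with conditional probability at least $1/(2m)$, the step is an update in $R_i$ that changes $X$ or makes a resolved edge of $R_i$ unresolved at that edge. Using extra randomness, thin this event to one of conditional probability exactly $1/(2m)$, and call it a *hit*. If the supposition above fails, declare an update at $x_i$ to be a hit with probability $1/2$. All other updates in $R_i$ are *misses*.

Given the update times, the label of each step has a conditional distribution that does not depend on the past. Hence the hits and misses of the $l$ sites form independent Poisson processes on their windows, with rates $1/2$ and $|R_i|-1/2$. A unit time interval contains $M$ hits and no miss with probability at least
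$$\rho=e^{-M}2^{-M}/M!\,.$$
At a stalled site no such interval exists, because every hit increases $|Q\cap R_i|$, only a miss can decrease it, and it stays between $1$ and $M$. All $l$ sites are therefore stalled with probability at most $(1-\rho)^{\tau l}\le\varepsilon^{\rho l}$.

Since $\rho<1/4$, all three bounds are at most $\varepsilon^{\rho l}$ once $\varepsilon$ is small. Any $k$ sites contain a separated family of size $k'\ge k/A$. If they are all bad, at least a third of this family is of one type. For small $\varepsilon$ this has probability at most
$$3\cdot2^{k'}\varepsilon^{\rho k'/3}\le\varepsilon^{\rho k'/4}.$$
We may thus take $\kappa=\rho/(4A)$. ■

What remains is a contour argument of the kind used for oriented percolation (DURRETT 1984). We give the details, since our sites are not independent.

**Proof of Theorem 2.1.** Fix an integer $J\ge1$, and suppose that $Q(J\tau)=\emptyset$. Draw the site $(i,j)$, for $j\le J$, as the square $[i-1,i]\times[j,j+1]$. The bottom row is alive and the top row is dead.

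Orient each unit segment between an alive and a dead square so that the alive square is on its right. At each interior grid point, as many segments enter as leave. Along the left side of the rectangle, one more segment leaves than enters. So there is a self-avoiding oriented path from the left side to the right side. It starts with an eastward step at one of $J$ heights, and its length $n$ is at least $N$.

The path determines a set of bad sites. An eastward step has a bad site below it. Two consecutive vertical steps have an alive site beside the lower step and a dead site diagonally above that site, so they too mark a bad site. Each site is marked at most three times.

Let $u$ be the number of eastward steps and $v$ the number of pairs of consecutive vertical steps. There are at most $2u$ horizontal steps, and each maximal vertical run follows one of them. Hence $n\le4u+v$, and at least $n/12$ distinct sites are marked. By Lemma 2.6, for small $\varepsilon$,
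$$P(Q(J\tau)=\emptyset)\le J\sum_{n\ge N}3^n\varepsilon^{\kappa n/12}\le\tfrac12J\varepsilon^{\kappa m/24}.$$
The number of updates by time $J\tau$ is Poisson with mean at least $6J$, and is independent of $T^*$. It is at least $J$ with probability at least $1/2$. This proves (1) with $c=\kappa/24$.

For the upper bound, divide the steps into rounds, ending a round as soon as every edge has been updated in it. A round has mean length at most $m(1+\log m)$. With probability $\varepsilon^m$, the last update of every edge in the round has $U_t\notin(p,p']$, and the two processes then agree. The rounds are i.i.d., so Wald's identity finishes the proof. ■

### 2.4. The mirror model

The estimate needed here is the canonical path bound of GE and ŠTEFANKOVIČ (2012); see also BORDEWICH and KANG (2014). We recall its short proof.

**Proof of Corollary 2.2.** Since $\sqrt q\le\varepsilon\le2\sqrt q$, the claims about the anti-monotone algorithm follow from Theorem 2.1.

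Let $\mu$ be the mirror measure. Order the edges so that at most $w$ vertices meet both an initial segment and its complement. The lexicographic order gives $w\le n^{d-1}+1$ for the box and $w\le3$ for the ladder.

Pass from $\xi$ to $\eta$ by correcting the edges in this order. Let $\zeta$ be an intermediate configuration. Let $\zeta'$ be its complement, which agrees with $\xi$ on the initial segment and with $\eta$ elsewhere. Gluing two graphs along at most $w$ vertices lowers the sum of their ranks by an amount between $0$ and $w$. Hence
$$|k(\xi)+k(\eta)-k(\zeta)-k(\zeta')|\le2w,\qquad \mu(\xi)\mu(\eta)\le q^{-2w}\mu(\zeta)\mu(\zeta').$$
The pair $(\xi,\eta)$ is determined by $\zeta'$ and the transition being used. Every flip has probability at least $p/m$, and paths have length at most $m$. The relaxation time is therefore at most $m^2q^{-2w}/p$ (SINCLAIR 1992).

Since $\min\mu\ge p^m$, the mixing time is $O(m^3q^{-2w-1})$. The Propp–Wilson bound quoted in the introduction gives $E\,T^*=O(m^4q^{-2w-1})$. ■

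## 3. The hard-core model

In this section we consider only the anti-monotone algorithm. A location is *occupied* if both processes are 1 there, *empty* if both are 0, and *unresolved* otherwise.

With probability $1/(1+\lambda)$ an update is a *death*, which makes the location empty. Otherwise it is a *birth attempt*. This makes the location occupied if all its neighbours are empty, and unresolved if it has an unresolved neighbour but no occupied one. By induction, all neighbours of an occupied location are empty, so a birth attempt next to an occupied location changes nothing.

For a function $F$ of the state, let $\mathcal LF$ be $m(1+\lambda)$ times its expected increment in one step. Thus $\mathcal L$ is the generator in which each location has deaths at rate 1 and birth attempts at rate $\lambda$.

### 3.1. An exact threshold

Let $H$ be a $D$-regular graph on $N$ vertices. We consider the hard-core model on its line graph, that is, random matchings of $H$, with $\lambda=a/D$. Here $m=ND/2$.

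Call $H$ a *$\gamma$-expander* if all eigenvalues of its adjacency matrix, apart from one copy of $D$, have absolute value at most $\gamma D$. This forces $N>D\ge1/\gamma$. The complete graph $K_N$ is a $1/(N-1)$-expander.

**Theorem 3.1.** *Let $a_*=(1+\log2)\log2$.*

*(a) For each $a>a_*$ there are $\gamma,c>0$ such that, on every $\gamma$-expander, $P(T^*\le t)\le te^{-cN}$ for all $t\ge1$.*

*(b) For each $a<a_*$ there is a $C$ such that, on $K_N$, $P(T^*>Cm\log m)\to0$ as $N\to\infty$.*

The model itself has no phase transition (HEILMANN and LIEB 1972), and its Gibbs sampler mixes in polynomial time on every graph when $\lambda<1$ (CHEN *et al.* 2025).

**Corollary 3.2.** *Fix $a_*<a<e/2$. For every sufficiently large $D$, with $\Delta=2D-2$, there are arbitrarily large $\Delta$-regular graphs on which $E\,T^*$ is exponential in the number of vertices at the activity $\lambda=a/D<\lambda_c(\Delta)$.*

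**Proof.** By FRIEDMAN (2008) there are arbitrarily large $D$-regular $3/\sqrt D$-expanders. Apply Theorem 3.1(a), and note that $\lambda_c(\Delta)>e/(\Delta-2)$. ■

To prove the theorem, let $j(v)$ be the number of unresolved edges at the vertex $v$ of $H$. Call $v$ *doubtful* if $j(v)\ge1$, and *vacant* if all its edges are empty. Every other vertex is covered by an occupied edge. Let $s$ and $x$ be the fractions of doubtful and vacant vertices, and put $y=x+s$. For a bounded nonnegative sequence $h_1,h_2,\dots$, put
$$\Phi=\frac1N\sum_v\big(h_1+\dots+h_{j(v)}\big).$$

A birth attempt at an empty edge makes it occupied if both ends are vacant. It makes it unresolved if one end is doubtful and the other is doubtful or vacant. An unresolved edge can become occupied only if it touches no other unresolved edge, so such transitions have total rate at most $\lambda N/2$.

On a $\gamma$-expander, for $[0,1]$-valued functions $f$ and $f'$ on the vertices, the average of $f(v)f'(w)$ over ordered adjacent pairs is within $\gamma$ of the product of their averages. As $\lambda\le a\gamma$, we obtain
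$$\mathcal Ly=1-y-ax^2+O(\gamma), \tag{2}$$
and, if $h$ has finite support,
$$\mathcal L\Phi=axs\,h_1+\frac1N\sum_{v\text{ doubtful}}\big(ay\,h_{j(v)+1}-j(v)h_{j(v)}\big)+O(\gamma). \tag{3}$$
The implied constants depend only on $a$ and $h$. On $K_N$, a direct count shows that (3) holds as an upper bound for every bounded $h$, with error $O(s/N)$.

These formulas explain the constant $a_*$. When $s$ is small, $ay$ is close to the positive root $b$ of $b(1+b)=a$. The count $j(v)$ then behaves like an infinite-server queue with arrival rate $b$, whose busy period has mean $(e^b-1)/b$. During this period $v$ makes vacant vertices doubtful at rate $b$. The mean number of offspring is thus $e^b-1$, which equals 1 at $b=\log2$.

We shall use the following standard drift estimate (compare HAJEK 1982).

**Lemma 3.3.** *Suppose that $F$ has jumps of size at most $C$, occurring at total rate at most $CN$, and that initially $F>\beta N$. Suppose also that, before a stopping time $\sigma$, we have $\mathcal LF\ge\kappa N$ whenever $\alpha N\le F\le\beta N$, where $\kappa>0$ and $\alpha<\beta$. Then, for large $N$, the probability that $F<\alpha N$ at some step up to $\min(t,\sigma)$ is at most $te^{-cN}$. Here $c>0$ and the required size of $N$ depend only on $C,\kappa,\alpha,\beta$.*

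**Proof.** Put $\theta=\min(1/C,\kappa/C^3)$. In the stated range, $\mathcal Le^{-\theta F}\le e^{-\theta F}(-\theta\kappa+\theta^2C^3)N\le0$. By optional stopping, each visit to this range from above ends below it with probability at most $e^{-\theta((\beta-\alpha)N-C)}$. There are at most $t$ such visits. ■

**Proof of Theorem 3.1(a).** Choose $\log2<b<b'<b''$ with $b''(1+b'')<a$. When $y\le b''/a$, equation (2) and $x\le y$ give
$$\mathcal Ly\ge1-b''(1+b'')/a-O(\gamma).$$
For small $\gamma$ this is bounded below by a positive constant. Initially $y=1$. By Lemma 3.3 applied to $Ny$, the first time $\sigma$ at which $y<b'/a$ satisfies $P(\sigma\le t)\le te^{-cN}$.

Choose $K$ with $\sum_{j=1}^Kb^j/j!>1$. Define $h_j=0$ for $j>K$, and $jh_j=1+bh_{j+1}$ for $j\le K$. Then
$$bh_1=\sum_{j=1}^K\frac{b^j}{j!}>1,\qquad bh_{j+1}-jh_j\ge-1\ \ (j\ge1),\qquad s\le\Phi\le(h_1+\dots+h_K)s.$$
Put $\alpha=(b'-b)/(2a)$. Before $\sigma$, if $\alpha\le\Phi\le2\alpha$, then $ay\ge ax\ge b$. So (3) gives
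$$\mathcal L\Phi\ge(bh_1-1)s-O(\gamma),$$
which for small $\gamma$ is again bounded below by a positive constant.

The function $N\Phi$ has bounded jumps. They occur at total rate $O(N)$, because a death matters only if it occurs at a vertex with $j(v)\le K$. Initially $\Phi\ge1>2\alpha$, and at time $T^*$ we have $\Phi=0$. A second application of Lemma 3.3 proves (a), after decreasing $c$ and $\gamma$. ■

**Proof of Theorem 3.1(b).** Below, $c$ and $C$ are positive constants that depend only on $a$, and $N$ is large. Write $\ell=\log2$, and let $b\in(0,\ell)$ solve $b(1+b)=a$. Put
$$y_*=\frac1{1+b}=\frac ba,\qquad \tilde x=x-y_*,\qquad \tilde y=y-y_*,\qquad \kappa=1-\frac b\ell>0.$$
Take $h_j=\sum_{i\ge0}\ell^i(j-1)!/(j+i)!$. This sequence is decreasing and satisfies $jh_j=1+\ell h_{j+1}$. Its first terms are $h_1=1/\ell=1.442\ldots$ and $h_2=(1-\ell)/\ell^2=0.638\ldots$ Since $ay-\ell\le a\tilde y$, the upper bound in (3) gives
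$$\mathcal L\Phi\le s\big(-\kappa+ah_1\tilde x+ah_2\tilde y_+\big)+O(s/N).$$
Let $u=2|Q|/N$. Then $\mathcal Lu\le2as-u$ and $s\le\Phi\le h_1u$. Hence $F=\Phi+\kappa u/(8a)$ satisfies
$$\mathcal LF\le-cF+as\big(h_1\tilde x+h_2\tilde y_+\big). \tag{4}$$

To absorb the last term, set $\Psi=F+\tilde y_+^2/2$. By (2),
$$\mathcal L(\tilde y_+^2/2)\le-\tilde y_+\big(\tilde y+a(x+y_*)\tilde x\big)+O(1/N). \tag{5}$$
If $\tilde y\le0$, then $\tilde x\le0$ and the last term of (4) is nonpositive. If $\tilde y>0$, we use $s=\tilde y-\tilde x$ to write the sum of that term and the main term of (5) as
$$-(1-ah_2)\tilde y^2+az\,\tilde x\tilde y-ah_1\tilde x^2\ \le\ -\Big(1-ah_2-\frac{az^2}{4h_1}\Big)\tilde y^2,$$
where $z=h_1-h_2-x-y_*$.

Now $a<a_*$ gives $ah_2<3/4$, $y_*>0.59$ and $ay_*^2<0.41$. Since $0\le x\le1$, we have $|z|\le y_*+0.2$, and so $az^2<1$. The bracket therefore exceeds $1/4-\ell/4>1/20$. In both cases,
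$$\mathcal L\Psi\le-c\Psi+C/N.$$

We also need a second moment. The jumps of $F$ have size $O(1/N)$ and total rate $O(Nu)$. Those of $\tilde y_+^2$ have size $O((\tilde y_++1/N)/N)$ and total rate $O(N)$. It follows that
$$\mathcal L\Psi^2\le-2c\Psi^2+C\Psi/N+C/N^2\le-c\Psi^2+C'/N^2 .$$
Initially $\Psi=O(N)$. So $E\,\Psi^2=O(N^{-2})$ at all times after $O(m\log m)$ steps.

Finally, (4) and $\tilde x\le\tilde y$ give $\mathcal LF\le-cF+C\Psi^{3/2}$. After $O(m\log m)$ further steps we thus have $E\,F=O(N^{-3/2})$. Since $F\ge1/N$ unless $Q=\emptyset$, the two processes then agree with probability $1-O(N^{-1/2})$. ■

### 3.2. General graphs

Counting unresolved vertices shows that the algorithm is fast for $\lambda<1/(\Delta-1)$. HUBER (2004) reached $2/(\Delta-2)$ with a bounding chain for a different sampler, which also moves particles. The next result shows that the unmodified algorithm does almost as well, so that Corollary 3.2 is not far from best possible. The potential is modelled on the metric that VIGODA (2001) used for two copies of the Gibbs sampler.

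**Theorem 3.4.** *On a graph with $m$ vertices and maximum degree $\Delta\ge2$, let $\lambda<2/(\Delta-1)$, and put $\theta=1-\Delta\lambda/(2+\lambda)>0$. Then, for all integers $t\ge0$,*
$$P(T^*>t)\le m\exp\Big(-\frac{\theta t}{2m(1+\lambda)}\Big).$$

**Proof.** Call an empty vertex *free* if all its neighbours are empty. Divide the empty vertices that have an unresolved neighbour into the set $B$ of those that also have an occupied neighbour and the set $A$ of those that do not. Let $A_1\subseteq A$ consist of those with exactly one unresolved neighbour. Let $Q'$ be the set of unresolved vertices with an unresolved neighbour. Put $\alpha=\lambda/(2+\lambda)$ and $F=|Q|+\alpha|A|$.

A birth attempt at $v\in A$ moves $v$ from $A$ to $Q$ and adds its free neighbours to $A$. A birth attempt at a free vertex removes its neighbours from $A$. Each edge between $A$ and a free vertex thus contributes $\lambda\alpha$ and $-\lambda\alpha$ to $\mathcal LF$, and these cancel. Other birth attempts cannot increase $F$. So births contribute at most $\lambda(1-\alpha)|A|=2\alpha|A|$.

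Deaths in $Q$ contribute $-|Q|+\alpha|Q'|-\alpha|A_1|$. Deaths at occupied vertices contribute at most $\alpha|B|$. Altogether,
$$\mathcal LF\le-|Q|+\alpha\big(2|A|-|A_1|+|B|+|Q'|\big).$$
The bracket is at most the number of ordered adjacent pairs whose second member is unresolved, and hence at most $\Delta|Q|$. So $\mathcal LF\le-\theta|Q|\le-\theta F/2$. Initially $F=m$, and $F\ge1$ until $T^*$. The result follows from Markov's inequality. ■

## 4. Concluding remarks

The constant $\varepsilon_0$ in Theorem 2.1 is extremely small, and our proof does not reach the values near $q=0.6$ at which the simulations became difficult. We expect a critical value $q_*\in(0,1)$ on the self-dual curve of the square lattice, above which the algorithm is fast. We have proved only that a slow phase exists.

Theorem 2.1 uses two features of the algorithm. One is the random choice of edges, which enters in the bound for stalled sites, so deterministic sweeps are not covered. The other is that the bounding set is a box, which is what allows the interventions. The theorem therefore says nothing about methods that store correlations between edges, or about when the true trajectories merge.

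For the hard-core model on general graphs of large maximum degree $\Delta$, the first failure of the algorithm occurs, asymptotically, between $2/\Delta$ and $2a_*/\Delta=2.347\ldots/\Delta$. We do not know whether line graphs are the worst case.
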